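\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Non-vanishing conjugate parameters and near-optimal rates for a self-adaptive
subgradient extragradient method for pseudomonotone variational inequalities}
\author{Claude}
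\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arzuka, Chaipunya and Kumam studied a subgradient extragradient method for the solution
of a pseudomonotone variational inequality nearest to a given point. Their strong
convergence theorem requires a summable conjugate gradient term and gives no rate. We
prove strong convergence with conjugate parameters that need not tend to zero, up to a
sharp threshold. We also bound the distance of every iterate to the nearest solution in
terms of a condition number $K(\delta)$, which is finite under the hypotheses used in
their proof: relative error $O(\sqrt\delta)$ is reached after $K(\delta)^2/\delta$
iterations. Finally, we construct Lipschitz pseudomonotone operators showing that, however
$K$ grows, no deterministic method can improve this count by more than a squared logarithm.
Under a H\"older error bound of exponent $\gamma$, the optimal exponent of convergence is
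therefore $\gamma/(4-2\gamma)$.

\medskip
\noindent{\bf Keywords:} Conjugate gradient; Error bound; Oracle complexity;
Pseudomonotone operators; Variational inequality.
\end{abstract}

\section{Introduction}\label{sec1}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let
$B:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with
\begin{equation}\label{vip}
 \ip{B(x^*)}{x-x^*}\ge0,\quad\forall x\in C.
\end{equation}
We write $S$ for its solution set. When $B$ is monotone and $L$-Lipschitz, the classical
method is Korpelevich's extragradient iteration \cite{Kor},
\[
 w_j=P_C(x_j-\lambda B(x_j)),\qquad x_{j+1}=P_C(x_j-\lambda B(w_j)),\qquad 0<\lambda<1/L.
\]
Censor, Gibali and Reich \cite{CGR} observed that a half-space can take the place of $C$
in the second projection. Kraikaew and Saejung \cite{KS} added a Halpern step, which makes
the iterates converge in norm to the solution nearest to an anchor $\rho$. Self-adaptive
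steps, such as those of Yang, Liu and Liu \cite{YLL}, dispense with the value of $L$.

Conjugate gradient-type directions were used by Iiduka and Yamada \cite{IY} for strongly
convex minimization over a fixed point set, with conjugate parameters tending to zero.
Arzuka, Chaipunya and Kumam \cite{ACK} combined all these devices in the scheme
\begin{equation}\label{ack}
 \begin{cases}
 d_{j+1}=-B(x_j)+\Theta_jd_j,\qquad \Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\},\\
 w_j=P_C(x_j+\lambda_jd_{j+1}),\qquad y_j=P_{T_j}(x_j-\lambda_jB(w_j)),\\
 x_{j+1}=\alpha_j\rho+(1-\alpha_j)y_j,
 \end{cases}
\end{equation}
where $T_j$ is a half-space, $\psi>0$, $\Gamma_j\ge0$ and $\sum_j\Gamma_j<\infty$. Their
main theorem asserts that $x_j\to P_S(\rho)$ for Lipschitz pseudomonotone $B$. Its proof
also uses that $B$ is sequentially weakly continuous and that $\Gamma_j/\alpha_j\to0$.
Since $\|\Theta_jd_j\|\le\Gamma_j$, the conjugate term is only a summable perturbation.
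Moreover, the theorem says nothing about speed, which was the reason for introducing this
term.

Rates for selecting a particular solution are known in other settings. Pang \cite{Pang}
obtained the norm rate $O(j^{-1/2})$ for Haugazeau's method under linear regularity, and a
lower bound within a model of projection algorithms. Samadi and Yousefian \cite{SY} treat
monotone bilevel problems. The closest result is due to Barros, Guigues, Behling and Santos
\cite{BGBS}. They prove the norm rate $O(\alpha_j^{\gamma/(4-2\gamma)})$ for Halpern
iterations that project onto an intersection of convex sets satisfying a H\"older error
bound. These works do not determine how fast $P_S(\rho)$ can be computed from the values of
a pseudomonotone operator.

We improve the theorem of \cite{ACK} in three ways.
\begin{enumerate}[label=(\roman*)]
\item Strong convergence holds for arbitrary $\Theta_j\in[0,\theta]$, for any $\theta<1$,
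once a second quotient is included in the step rule. With the original step rule and its
parameter $\mu$, it holds for every $\Theta_j\to0^+$, and also under a bound on $\Theta_j$
which for $C=H$ reads $|\Theta_j|\le\theta<1-\mu$. The thresholds $1$ and $1-\mu$ are sharp.
\item The last iterate obeys a non-asymptotic bound (Theorem~\ref{main}). No error bound
has to be assumed, and the algorithm uses no constant of the problem.
\item This bound is optimal among all deterministic methods up to a logarithmic factor,
for every growth of the condition number (Theorem~\ref{lower}). In the H\"older case our
exponent agrees with that of \cite{BGBS}, and we show that it cannot be improved for
pseudomonotone problems.
\end{enumerate}

Section~\ref{sec2} collects notation and auxiliary facts. Section~\ref{sec3} contains the
algorithm and the convergence theorem. The examples that prove sharpness occupy
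Section~\ref{sec4}, and Section~\ref{sec5} sums up.

\section{Preliminaries}\label{sec2}

\begin{definition}
An operator $B:H\to H$ is
\begin{enumerate}[label=(\roman*)]
\item monotone on $X\subset H$ if $\ip{B(x)-B(y)}{x-y}\ge0$ for all $x,y\in X$;
\item pseudomonotone on $X$ if $\ip{B(x)}{y-x}\ge0$ implies $\ip{B(y)}{y-x}\ge0$ for all
$x,y\in X$;
\item $L$-Lipschitz if $\|B(x)-B(y)\|\le L\|x-y\|$ for all $x,y\in H$.
\end{enumerate}
\end{definition}

\begin{definition}
For $x\in C$ let $N_C(x)=\{v:\ip{v}{z-x}\le0\ \forall z\in C\}$. The \emph{residual} of
$x$ is
\[
 r(x)=\dist\big(0,B(x)+N_C(x)\big).
\]
It vanishes exactly on $S$, and equals $\|B(x)\|$ if $C=H$.
\end{definition}

We write $s_+=\max\{s,0\}$. Recall that the metric projection $P_C$ is nonexpansive, that
$x-P_C(x)\in N_C(P_C(x))$, and that
\begin{equation}\label{proj}
 \|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2,\quad\forall x\in H,\ z\in C.
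\end{equation}

\begin{lemma}[\cite{CY}]\label{minty}
If $B$ is continuous and pseudomonotone on $C$, then $z\in C$ belongs to $S$ if and only
if $\ip{B(y)}{y-z}\ge0$ for all $y\in C$. In particular, $S$ is closed and convex.
\end{lemma}

\begin{lemma}[\cite{Xu}]\label{xu}
Let $A_j\ge0$ satisfy $A_{j+1}\le(1-\alpha_j)A_j+\alpha_jV_j+\gamma_j$, where
$\alpha_j\in[0,1]$, $\sum\alpha_j=\infty$, $\limsup V_j\le0$, $\gamma_j\ge0$ and
$\sum\gamma_j<\infty$. Then $A_j\to0$.
\end{lemma}

The next lemma isolates the only consequence of weak continuity that we need. Its proof is
standard; case (iii) follows Vuong \cite{Vuong}.

\begin{lemma}\label{suff}
Let $B$ be continuous and pseudomonotone on $C$, with $S\ne\emptyset$. Suppose that
{\upshape(i)} $\dim H<\infty$, or {\upshape(ii)} $B$ is monotone on $C$, or
{\upshape(iii)} $B$ is pseudomonotone on $H$ and sequentially weakly continuous on $C$.
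Then, for every $\rho\in H$,
\begin{equation}\label{stab}
 z_k\in C,\ \ r(z_k)\to0\quad\Longrightarrow\quad
 \liminf_{k\to\infty}\|z_k-\rho\|\ge\dist(\rho,S).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the lower limit is a finite limit and that $z_k\rightharpoonup z\in C$.
It is enough to show $z\in S$. For $y\in C$ we have $\ip{B(z_k)}{y-z_k}\ge-\epsilon_k$,
where $\epsilon_k=r(z_k)\|y-z_k\|\to0$. In case (i), pass to the limit. In case (ii),
$\ip{B(y)}{y-z_k}\ge-\epsilon_k$, and Lemma~\ref{minty} applies. In case (iii) we may
assume $B(z)\ne0$, so that $\liminf\|B(z_k)\|>0$. Then
$y_k=y+\epsilon_kB(z_k)/\|B(z_k)\|^2\to y$ and $\ip{B(z_k)}{y_k-z_k}\ge0$. Hence
$\ip{B(y_k)}{y_k-z_k}\ge0$, and in the limit $\ip{B(y)}{y-z}\ge0$. Apply
Lemma~\ref{minty} again.
\end{proof}

\section{The Algorithm}\label{sec3}

The standing hypotheses are the following. The last two concern the parameters of
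Algorithm~\ref{alg}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=$(A_{\arabic*})$]
\item $C$ is closed and convex, and $S\ne\emptyset$.
\item $B:H\to H$ is $L$-Lipschitz, and pseudomonotone on $C$.
\item The anchor $\rho$ satisfies \eqref{stab}.
\item $\alpha_j\in(0,1)$, $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$.
\item $\mu\in(0,1)$ and $\nu>0$, and there are $\theta\in(0,1)$ and an integer $J\ge0$
for which one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\mu+\theta<1$, and
$|\Theta_j|\,\|d_j\|\le\theta\|w_{j-1}-x_{j-1}\|/\lambda_{j-1}$ for all $j>J$;
\item $\mu^2+\dfrac{2\theta\nu^2}{1-\theta}<(1-\theta)^2$, and $0\le\Theta_j\le\theta$
for all $j>J$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{algo}[Subgradient extragradient method with non-vanishing conjugate parameters]
\label{alg}\leavevmode

\noindent\textbf{Initialization:} Take $x_0,\rho\in H$, $\lambda_0>0$ and $d_0=-B(x_0)$.
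For $j=0,1,\dots$ perform the following steps.

\noindent\textbf{Step 1:} Choose $\Theta_j\in\R$ and put $d_{j+1}=-B(x_j)+\Theta_jd_j$.

\noindent\textbf{Step 2:} Put $w_j=P_C(x_j+\lambda_jd_{j+1})$ and
$y_j=P_{T_j}(x_j-\lambda_jB(w_j))$, where
\[
 T_j=\{z\in H:\ip{x_j+\lambda_jd_{j+1}-w_j}{z-w_j}\le0\}\supset C.
\]
\textbf{Step 3:} Put $x_{j+1}=\alpha_j\rho+(1-\alpha_j)y_j$ and
\begin{equation}\label{step}
 \lambda_{j+1}=\min\left\{\lambda_j,\ \frac{\mu\|w_j-x_j\|}{\|B(w_j)-B(x_j)\|},\
 \frac{\nu\|x_{j+1}-x_j\|}{\|B(x_{j+1})-B(x_j)\|}\right\},
\end{equation}
where a quotient with zero denominator counts as $+\infty$.
\end{algo}

An iteration costs two values of $B$ and one projection onto $C$, as in \cite{ACK}.

\begin{remark}\label{compare}
Every $\theta<1$ is allowed in (b): take $\mu=\nu$ with $\mu^2(1+\theta)<(1-\theta)^3$.
Thus any classical conjugate gradient formula may be used after truncation to $[0,\theta]$.

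Deleting the last quotient in \eqref{step} gives the step rule of \cite{ACK}. This is the
same as taking $\nu=\lambda_0L$, which is always permitted in (a). It is also permitted in
(b), for any $\mu\in(0,1)$, when $0\le\Theta_j\to0$, because $\theta$ can then be taken
small. Hence \eqref{ack} is a special case of Algorithm~\ref{alg}, and $\Gamma_j\to0$ is all
that we require of $\Gamma_j$. (As printed in \cite{ACK}, $T_j$ is defined through $y_j$; we
use the half-space on which the proof there rests.) By Lemma~\ref{suff}, the hypotheses of
that proof imply $(A_3)$.
\end{remark}

Put $p=P_S(\rho)$ and $D=\|\rho-p\|$, and fix $R>0$ with
\[
 R\ge\max\{D,\ \|x_J-p\|,\ \lambda_J\|\Theta_Jd_J\|\}.
\]
For the \emph{standard start} $J=0$, $\Theta_0=0$, $x_0=\rho$, this just says $R\ge D$. For
$\delta\in(0,1]$, the \emph{condition number} $K(\delta)$ is the least $K\ge1$ such that
\begin{equation}\label{cond}
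 D-\|x-\rho\|\le\delta R+\frac KL\,r(x),\quad\forall x\in C.
\end{equation}
It is finite. Indeed, by $(A_3)$ the residual is at least some $r_0>0$ on the set where
$\|x-\rho\|\le D-\delta R$, so $K=\max\{1,LR/r_0\}$ will do. The left side of \eqref{cond}
is at most $\dist(x,S)$, so any error bound gives an estimate for $K(\delta)$.

Throughout this section Assumption~\ref{ass} is in force. The letter $M$ denotes positive
constants that depend only on $\mu,\nu,\theta$ and $\lambda_0L$, and may change from line to
line. We start with the step sizes.

\begin{lemma}\label{steps}
The sequence $\{\lambda_j\}$ is nonincreasing and bounded below by
$\underline\lambda=\min\{\lambda_0,\mu/L,\nu/L\}$. The numbers
$\tau_j=\lambda_j/\lambda_{j+1}-1\ge0$ satisfy $\sum_j\tau_j\le M$.
\end{lemma}

\begin{proof}
The quotients in \eqref{step} are at least $\mu/L$ and $\nu/L$, respectively. Moreover,
$\sum_j\tau_j\le\sum_j(\lambda_j-\lambda_{j+1})/\underline\lambda\le\lambda_0/\underline\lambda$.
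\end{proof}

If $B(p)\ne0$, the term $\Theta_jd_j$ in case (b) need not tend to zero, so it cannot be
treated as an error. We regard $-d_{j+1}$ instead as a multiple of an average of past values
of $B$. The first step is then longer than the second, as in the double step-size
extragradient method \cite{HIMM}, and the lag of the average is added to the Lyapunov
function.

\begin{lemma}\label{descent}
There are $q_0\in(0,1]$, depending only on $\mu,\nu,\theta$, and numbers
$h_j,\tilde h_j\ge0$ with $h_J\le MR$, such that the quantities
\[
 E_j=\|x_j-p\|^2+h_j^2,\qquad \xi_j=\big(\|x_j-w_j\|^2+\|w_j-y_j\|^2+h_j^2\big)^{1/2}
\]
satisfy, for all $j\ge J$,
\begin{gather}
 \|y_j-p\|^2+\tilde h_j^2\le(1+M\tau_j)E_j-q_0\xi_j^2,\label{d1}\\
 h_{j+1}\le\tilde h_j+\alpha_j\|y_j-\rho\|,\qquad\tilde h_j\le2\xi_j,\label{d2}\\
 r(w_j)\le ML\xi_j.\label{d3}
\end{gather}
\end{lemma}

\begin{proof}
In case (a) put $s_j=1$. In case (b) put $s_J=1$ and $s_j=1+\Theta_js_{j-1}$ for $j>J$. By
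induction $1\le s_j\le1/(1-\theta)$. Write
\begin{gather*}
 \sigma_j=1/s_j\in[1-\theta,1],\qquad m_j=-\sigma_jd_{j+1},\qquad
 \zeta_j=\lambda_j\|B(x_j)-m_j\|,\\
 a_j=\|x_j-w_j\|,\qquad b_j=\|w_j-y_j\|,\qquad c_j=\|x_j-y_j\|.
\end{gather*}
Then $\zeta_J\le R$, and \eqref{step} gives
\begin{equation}\label{lag}
 \lambda_j\|B(w_j)-m_j\|\le\mu(1+\tau_j)a_j+\zeta_j.
\end{equation}
Since $p\in T_j$ and $\ip{B(w_j)}{w_j-p}\ge0$, inequality \eqref{proj} for $T_j$ yields
\[
 \|y_j-p\|^2\le\|x_j-p\|^2-c_j^2+2\lambda_j\ip{B(w_j)}{w_j-y_j}.
\]
Since $y_j\in T_j$,
\[
 2\lambda_j\ip{m_j}{w_j-y_j}\le2\sigma_j\ip{x_j-w_j}{w_j-y_j}=\sigma_j(c_j^2-a_j^2-b_j^2).
\]
Together with \eqref{lag}, these give
\begin{equation}\label{base}
 \|y_j-p\|^2\le\|x_j-p\|^2-(1-\sigma_j)c_j^2-\sigma_j(a_j^2+b_j^2)
 +2b_j(\mu a_j+\zeta_j)+2\tau_ja_jb_j.
\end{equation}
We show that in each case \eqref{d2} holds and
\begin{equation}\label{form}
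 \|y_j-p\|^2+\tilde h_j^2\le E_j-F(a_j,b_j,h_j)+2\tau_ja_jb_j,
\end{equation}
where $F$ is a positive definite quadratic form depending only on $\mu,\nu,\theta$.

\emph{Case (a).} Here $\zeta_{j+1}=\lambda_{j+1}\|\Theta_{j+1}d_{j+1}\|\le\theta a_j$. Put
$h_j=\zeta_j/\sqrt\theta$ and $\tilde h_j=\sqrt\theta\,a_j$. Then \eqref{d2} is clear, and
\eqref{base} is \eqref{form} with
\[
 F(a,b,h)=(1-\theta)a^2+b^2+h^2-2b(\mu a+\sqrt\theta\,h).
\]
Completing the squares in $a$ and $h$ leaves $b^2$ with the coefficient
$1-\theta-\mu^2/(1-\theta)>0$.

\emph{Case (b).} Step 1 reads $m_{j+1}=\sigma_{j+1}B(x_{j+1})+(1-\sigma_{j+1})m_j$. By
\eqref{step},
\[
 \zeta_{j+1}=(1-\sigma_{j+1})\lambda_{j+1}\|B(x_{j+1})-m_j\|
 \le\theta\big(\zeta_j+\nu\|x_{j+1}-x_j\|\big).
\]
Put $\omega=\nu\sqrt{2\theta/(1-\theta)}$, $h_j=\zeta_j/\omega$ and
$\tilde h_j=\theta(h_j+\nu c_j/\omega)$. Then \eqref{d2} follows from
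$\theta\nu/\omega=\sqrt{\theta(1-\theta)/2}\le1/2$, $c_j\le a_j+b_j$ and
$\|x_{j+1}-x_j\|\le c_j+\alpha_j\|y_j-\rho\|$. Convexity of the square gives
\[
 \tilde h_j^2\le\theta h_j^2+\frac{\theta^2\nu^2}{(1-\theta)\omega^2}c_j^2
 =\theta h_j^2+\frac\theta2c_j^2.
\]
From $a_j^2+b_j^2\ge c_j^2/2$ and $1-\theta\le\sigma_j\le1$ we get
\[
 (1-\sigma_j)c_j^2+\sigma_j(a_j^2+b_j^2)\ge(1-\theta)(a_j^2+b_j^2)+\frac\theta2c_j^2.
\]
So \eqref{form} holds with $F(a,b,h)=(1-\theta)(a^2+b^2+h^2)-2b(\mu a+\omega h)$. This form
is positive definite because $\mu^2+\omega^2<(1-\theta)^2$.

In either case choose $q_0\in(0,1]$ with $F(a_j,b_j,h_j)\ge2q_0\xi_j^2$. Comparing
$w_j=P_C(x_j-\lambda_js_jm_j)$ with $p=P_C(p-\lambda_js_jB(p))$ gives
\[
 \|w_j-p\|\le(1+s_j\lambda_0L)\|x_j-p\|+s_j\zeta_j.
\]
Hence $a_j^2\le ME_j$, and
$2\tau_ja_jb_j\le q_0b_j^2+\tau_j^2a_j^2/q_0\le q_0\xi_j^2+M\tau_jE_j$. This proves
\eqref{d1}. Finally, $\sigma_j(x_j-w_j)/\lambda_j-m_j\in N_C(w_j)$, so \eqref{d3} follows
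from \eqref{lag} and Lemma~\ref{steps}.
\end{proof}

\begin{lemma}\label{bounded}
Let $Y_j=\|y_j-\rho\|$. There is $R_1\ge R$ such that $\sqrt{E_j},\,\xi_j,\,Y_j\le R_1$ for
all $j\ge J$. If $\alpha_j=2/(j+3)$, one can take $R_1=MR$.
\end{lemma}

\begin{proof}
Step 3 and \eqref{d2} give
\begin{align*}
 \|x_{j+1}-p\|^2&=(1-\alpha_j)\|y_j-p\|^2+\alpha_jD^2-\alpha_j(1-\alpha_j)Y_j^2,\\
 h_{j+1}^2&\le(1-\alpha_j)\tilde h_j^2+4\alpha_j\xi_j^2+4\alpha_j\xi_jY_j+\alpha_j^2Y_j^2.
\end{align*}
Adding and using \eqref{d1}, we obtain
\begin{equation}\label{master}
 E_{j+1}\le(1-\alpha_j+M\tau_j)E_j-q_0\xi_j^2
 +\alpha_j\big(D^2-Y_j^2+4\xi_jY_j+5\xi_j^2\big)+2\alpha_j^2Y_j^2.
\end{equation}
Let $E_j^*=\max\{E_j,R^2\}$, so that $E_J^*\le MR^2$. By \eqref{d1} we have
$\xi_j^2,Y_j^2\le ME_j^*$, and hence $E_{j+1}^*\le ME_j^*$ for all $j\ge J$. If
$\alpha_j\le q_0/13$, then \eqref{master} and $4\xi_jY_j\le Y_j^2/2+8\xi_j^2$ give the better
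estimate
\[
 E_{j+1}\le(1-\alpha_j+M\tau_j)E_j+\alpha_jR^2\le(1+M\tau_j)E_j^*.
\]
Only finitely many indices have $\alpha_j>q_0/13$, and at most $26/q_0$ do if
$\alpha_j=2/(j+3)$. Since $\sum\tau_j\le M$, both assertions follow.
\end{proof}

\begin{lemma}\label{recursion}
For all $\delta\in(0,1]$ and $j\ge J$,
\begin{equation}\label{rec}
 E_{j+1}\le(1-\alpha_j+M\tau_j)E_j+2\delta R^2\alpha_j+MK(\delta)^2R_1^2\alpha_j^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cond} and \eqref{d3},
$D-Y_j\le D-\|w_j-\rho\|+\xi_j\le\delta R+MK(\delta)\xi_j$. Since
$D^2-Y_j^2\le2D(D-Y_j)$, it follows that
\[
 D^2-Y_j^2+4\xi_jY_j+5\xi_j^2\le2\delta R^2+MK(\delta)R_1\xi_j.
\]
Insert this in \eqref{master}, and use $A\xi_j-q_0\xi_j^2\le A^2/(4q_0)$ with
$A=MK(\delta)R_1\alpha_j$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $\{x_j\}$ be produced by Algorithm~\ref{alg}.
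\begin{enumerate}[label=\upshape(\roman*)]
\item The sequence $\{x_j\}$ converges in norm to $P_S(\rho)$.
\item If $\alpha_j=2/(j+3)$, then for all $j\ge J$,
\begin{equation}\label{rate}
 \|x_j-P_S(\rho)\|^2\le MR^2\inf_{0<\delta\le1}\left\{\delta+\frac{K(\delta)^2+J}{j+1}\right\},
\end{equation}
where $M$ depends only on $\mu,\nu,\theta$ and $\lambda_0L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\delta$. By \eqref{rec}, Lemma~\ref{xu} applies to $A_j=(E_j-2\delta R^2)_+$, with
$V_j=MK(\delta)^2R_1^2\alpha_j$ and $\gamma_j=MR_1^2\tau_j$. Thus
$\limsup E_j\le2\delta R^2$ for every $\delta$, and $E_j\to0$.

(ii) The weights $\beta_j=(j+1)(j+2)$ satisfy $\beta_{j+1}(1-\alpha_j)=\beta_j$,
$\beta_{j+1}\alpha_j^2\le4$ and $\beta_{j+1}\le3\beta_j$. Multiplying \eqref{rec} by
$\beta_{j+1}$ and taking $R_1=MR$, we get
\[
 \beta_{j+1}E_{j+1}\le(1+M\tau_j)\beta_jE_j+2\delta R^2(\beta_{j+1}-\beta_j)+MK(\delta)^2R^2.
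\]
By Lemma~\ref{steps}, iteration gives
$\beta_jE_j\le MR^2\big(\beta_J+\delta\beta_j+jK(\delta)^2\big)$. Divide by $\beta_j$, and
use $\beta_J/\beta_j\le(J+1)/(j+1)$ and $K(\delta)\ge1$.
\end{proof}

\begin{corollary}\label{holder}
In Theorem~\ref{main}{\upshape(ii)} let $J=0$. Suppose that, for some $\gamma\in(0,1]$ and
$\kappa\ge1$,
\begin{equation}\label{heb}
 \dist(x,S)\le R\left(\frac{\kappa\,r(x)}{LR}\right)^{\gamma}
 \quad\text{for all }x\in C\text{ with }\|x-\rho\|\le R.
\end{equation}
Then $(A_3)$ is automatic, and
$\|x_j-P_S(\rho)\|\le MR\,\big(\kappa^2/(j+1)\big)^{\gamma/(4-2\gamma)}$ whenever
$j+1\ge\kappa^2$.
\end{corollary}

\begin{proof}
Since $s^\gamma\le\delta+\delta^{1-1/\gamma}s$ for $s\ge0$, inequality \eqref{cond} holds
with $K=\kappa\delta^{1-1/\gamma}$ for every $\delta$. This implies \eqref{stab}. Take
$\delta=(\kappa^2/(j+1))^{\gamma/(2-\gamma)}$ in \eqref{rate}.
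\end{proof}

\section{Worst-Case Examples}\label{sec4}

We first test the restrictions on the conjugate parameter, and then the rate.

\begin{example}\label{ex1}
Let $H=C=\R$, $B(x)=x$ and $x_0=\rho=1$, so that $S=\{0\}$. Assume $(A_4)$, and take
$\Theta_j\equiv\theta>0$ and $\lambda_0=\lambda:=\min\{\mu,\nu\}$. Then
$\lambda_j\equiv\lambda$. We claim that $x_j\not\to0$ if $\lambda+\theta\ge1$. With
$z_j=-d_j$ the iteration is
\[
 z_{j+1}=x_j+\theta z_j,\qquad y_j=(1-\lambda)x_j+\lambda^2z_{j+1},\qquad
 x_{j+1}=y_j+\alpha_j(1-y_j),
\]
and $x_j,y_j,z_j>0$. The numbers $F_j=x_j+\lambda\theta z_j>0$ satisfy
\[
 F_{j+1}=(1-\lambda)x_j+\lambda(\lambda+\theta)z_{j+1}+\alpha_j(1-y_j)\ge F_j+\alpha_j(1-y_j).
\]
If $x_j\to0$, then in turn $y_j\to0$, $z_j\to0$ and $F_j\to0$. But then $F_j$ is eventually
increasing, a contradiction.

So with the step rule of \cite{ACK}, a constant parameter $\theta>0$ gives convergence on all
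unconstrained problems satisfying $(A_1)$--$(A_4)$, for all $\lambda_0$, if and only if
$\mu+\theta<1$. Also, no choice of $\mu,\nu$ makes $\theta=1$ admissible in (b). \qed
\end{example}

For the rate we work in $\R^{n+1}$, with basis $e_0,\dots,e_n$. We write points as
$x=(t,u)\in\R\times\R^n$ and put $\mathbf 1=(1,\dots,1)\in\R^n$. Given $k\ge3$ and $\eta>0$,
let
\begin{equation}\label{sigma}
 \ell=1+\log(2n),\qquad\sigma=\min\{1,2\ell/k\}.
\end{equation}
We shall construct an operator $B$ on $\R^{n+1}$, with zero set $S$, that has the following
properties.
\begin{enumerate}[label=$(P_{\arabic*})$]
\item $B$ is pseudomonotone on $\R^{n+1}$ and $c_1$-Lipschitz, where $c_1\ge3$ is an absolute
constant.
\item $\dist(x,S)\le\min\{k\|B(x)\|,\ 2\eta+\|B(x)\|\}$ for all $x$.
\item If $1\le l\le n$ and $u_i=0$ for all $i\ge l$, then $B(x)\in\spn\{e_0,\dots,e_l\}$.
\item $S$ is invariant under permutations of the $u_i$ and contains
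$(\eta,\sigma\eta\mathbf 1)$. If $(t,s\mathbf 1)\in S$ and $t>0$, then $s\ge\sigma t/4$.
\end{enumerate}
Property $(P_3)$ is the zero-chain property of \cite{CDHS}: a value of $B$ reveals at most
one new coordinate. Property $(P_4)$ will force the nearest solution to use all coordinates.

Let $Q=\{(0,u):u\ge0\}$, $u_i^-=(-u_i)_+$ and
\[
 q(x)=\dist(x,Q)=\sqrt{t^2+\|u^-\|^2},\qquad
 v(x)=\nabla q(x)=\frac{x-P_Q(x)}{q}=\frac{(t,-u^-)}{q}\quad(x\notin Q).
\]
A prime denotes the derivative of a locally Lipschitz map, which exists almost everywhere.
Two such maps have the same derivative at almost every point where they agree. Since $I-P_Q$
is nonexpansive, $\|v'\|\le1/q$.

The next example is the main construction. Like the gradient of a pseudoconvex function
\cite{Kar}, the operator is normal to a nested family of convex sets. Here the sets are
obtained by switching on $n+1$ constraints one after another. They are smoothed at a scale
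proportional to $t$, which makes $(P_1)$--$(P_3)$ compatible.

\begin{example}[The case $k\ge2\ell$]\label{ex2}
For $t>0$ define
\[
 \phi_0=\exp\Big(\frac{q+q^2/\eta}{t}-3\Big),\qquad
 \phi_i=\exp\Big(1-k\arsinh\frac{u_i}{t}\Big)\quad(1\le i\le n).
\]
Each function $t\phi_i$ is $C^1$ and convex on $\{t>0\}$. For $i\ge1$ it is the perspective of
the convex function $s\mapsto e\,(\sqrt{1+s^2}-s)^k$. For $i=0$, use that $te^{y/t}$ is convex
in $(t,y)$ and increasing in $y$. The vectors $V_i=t\nabla\log\phi_i$ are
\begin{equation}\label{V}
 V_0=\Big(1+\frac{2q}\eta\Big)v-\frac qt\Big(1+\frac q\eta\Big)e_0,\qquad
 V_i=k\,\frac{u_ie_0-te_i}{\sqrt{t^2+u_i^2}}\quad(i\ge1).
\end{equation}
Since $t\le q$, we have
\begin{equation}\label{inner}
 \phi_0\le1\quad\Longrightarrow\quad \frac qt\Big(1+\frac q\eta\Big)\le3,\qquad
 q\le3t,\qquad q\le2\eta.
\end{equation}

\emph{Step 1: the solution set.} The set $S_+=\{x:t>0,\ \sum_{i=0}^n\phi_i\le1\}$ is convex.
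If $u\ge0$ and $0<t\le\eta$, then $(t,u+\sigma t\mathbf 1)\in S_+$. Indeed, at this point
$\phi_0\le1/e$, and $\phi_i\le e^{1-\ell}=1/(2n)$ for $i\ge1$, because
$\arsinh(2\ell/k)\ge\ell/k$. Together with \eqref{inner}, this shows that the closure of $S_+$
is
\[
 S:=S_+\cup Q.
\]
This set is permutation invariant and contains $(\eta,\sigma\eta\mathbf 1)$. If
$(t,s\mathbf 1)\in S_+$, then $n\phi_1\le1$, so $s/t\ge(1+\log n)/k\ge\sigma/4$. Thus $(P_4)$
holds.

\emph{Step 2: the operator.} On the open set $U=\{t>0\}\setminus S$, put
\[
 \pi_i=\min\Big\{1,\sum_{l\le i}\phi_l\Big\}-\min\Big\{1,\sum_{l<i}\phi_l\Big\},\qquad
 G=\sum_{i=0}^n\pi_iV_i.
\]
The map $G$ is locally Lipschitz. Let $m=m(x)$ be the least index with
$\phi_0+\dots+\phi_m\ge1$. Then $\pi_i=\phi_i$ for $i<m$, $0<\pi_m\le\phi_m$, $\pi_i=0$ for
$i>m$, and $\sum_i\pi_i=1$. Steps 3 and 4 will show that $G\ne0$. Define $g=G/\|G\|$ on $U$,
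and $g=-e_0$ on $\{t\le0\}\setminus Q$. Finally, put
\[
 \chi(x)=\frac{\dist(x,S)}k+(q(x)-2\eta)_+,\qquad
 B(x)=\begin{cases}\chi(x)g(x),&x\notin S,\\0,&x\in S.\end{cases}
\]
The function $\chi$ is $2$-Lipschitz, and by \eqref{inner} it vanishes exactly on $S$. Since
$\|B\|=\chi$ and $\dist(x,S)\le q$, we have $(P_2)$. If $x\in U$ and $u_i=0$ for all $i\ge l$,
then $\phi_l=e>1$. So $m\le l$, and $G\in\spn\{e_0,\dots,e_l\}$ by \eqref{V}. Outside $U$, the
value $B(x)$ is a multiple of $e_0$. This proves $(P_3)$.

\emph{Step 3: the outer region.} Let $O$ consist of the points $x\notin Q$ with $t\le0$, and
of those with $t>0$ and $\phi_0\ge1$. Off $Q$ define
\[
 W=\beta\,\frac{t_+}{q}\,v-e_0,\qquad\beta=\frac{\eta+2q}{\eta+q}\in(1,2).
\]
Then $W=-e_0$ for $t\le0$, and $V_0=\frac qt(1+\frac q\eta)W$ for $t>0$. Since
$t_+/q=\ip{v}{e_0}_+$ and $\|\nabla\beta\|\le1/q$, we have $\|W'\|\le5/q$. Moreover,
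\begin{equation}\label{W}
 \|W\|^2=1-\beta(2-\beta)\frac{t_+^2}{q^2}\ge\frac19
 \qquad\text{whenever}\quad 1+\frac q\eta\ge\frac{2t}q.
\end{equation}
Indeed, if $q\ge\eta/2$, then $\|W\|\ge\beta-1\ge1/3$. Otherwise $t_+/q\le3/4$ and
$\|W\|^2\ge7/16$. On $O\cap U$ we have $G=V_0$. Therefore $g=W/\|W\|$ on all of $O$, and
\begin{equation}\label{gout}
 \|g'\|\le15/q\quad\text{a.e.\ on }O.
\end{equation}
Every point of $\{t\le0\}\setminus Q$ is interior to $O$, so $g$ is locally Lipschitz near such
points.

\emph{Step 4: the inner region.} The rest of the complement of $S$ is the open set
$U_0=\{x\in U:\phi_0<1\}$, on which $m\ge1$. There \eqref{V} and \eqref{inner} give
\begin{equation}\label{Vb}
 \|V_0\|\le8,\quad\|V_0'\|\le\frac2\eta+\frac5q+\frac8t\le\frac{17}t,\qquad
 \|V_i\|=k,\quad\|V_i'\|\le\frac kt\quad(i\ge1).
\end{equation}
Split $G=X_1+X_2+X_3$, where
\[
 X_1=\pi_0V_0,\qquad X_2=\sum_{1\le i<m}\pi_iV_i,\qquad X_3=\pi_mV_m.
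\]
For $1\le i<m$ we have $\phi_i<1$, that is, $\arsinh(u_i/t)>1/k$. Hence
\begin{equation}\label{pos}
 \ip{V_i}{e_0}=k\tanh\Big(\arsinh\frac{u_i}t\Big)\ge k\tanh\frac1k\ge\frac34\qquad(1\le i<m).
\end{equation}

We first show that the three parts cannot cancel. Write $X_l=(a_l,b_l)\in\R\times\R^n$. Then
$b_l\le0$ coordinatewise, and we claim that $a_l\ge-3\|b_l\|$. For $X_2$ this follows from
\eqref{pos}, and for $X_3$ from $u_m\ge-q\ge-3t$. For $X_1$, the $\R^n$-part of $V_0$ has norm
at least $\|u^-\|/q$, while
\[
 \ip{V_0}{e_0}\ge\Big(1+\frac q\eta\Big)\Big(\frac tq-\frac qt\Big)
 =-\frac qt\Big(1+\frac q\eta\Big)\frac{\|u^-\|^2}{q^2}\ge-3\frac{\|u^-\|}q.
\]
The common sign of the $b_l$ gives $\|b_l\|\le\|G\|$. The claim then gives
$-3\|G\|\le a_l\le7\|G\|$. Thus
\begin{equation}\label{nocancel}
 \|X_l\|\le8\|G\|\qquad(l=1,2,3).
\end{equation}

Next we bound $\|G\|$ from below. If $\pi_m\ge1/8$, then $\|X_3\|\ge3/8$. If
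$\sum_{1\le i<m}\pi_i\ge1/8$, then $\|X_2\|\ge3/32$ by \eqref{pos}. Otherwise
$\phi_0=\pi_0\ge3/4$, so $\frac qt(1+\frac q\eta)\ge2$, and \eqref{W} gives $\|X_1\|\ge1/2$. In
all cases $\|G\|\ge1/100$, by \eqref{nocancel}.

Now differentiate $G=V_m+\sum_{i<m}\phi_i(V_i-V_m)$ with $m$ fixed. Almost everywhere on $U_0$,
for every unit vector $h$,
\[
 t\,G'h=\sum_{i\le m}\pi_i\,tV_i'h+\ip{V_0}{h}X_1
 +\sum_{1\le i<m}\pi_i\ip{V_i}{h}V_i-\ip{X_1+X_2}{h}V_m.
\]
By \eqref{Vb}, the first term has norm at most $6k\le600k\|G\|$. The vectors $V_i$ with
$1\le i<m$ lie in one orthant, so a coordinatewise comparison bounds the norm of the third term
by $k\|X_2\|$. The second and fourth terms have norms at most $8\|X_1\|$ and
$k(\|X_1\|+\|X_2\|)$. By \eqref{nocancel}, $t\|G'\|\le700k\|G\|$, and therefore
\begin{equation}\label{gin}
 \|g'\|\le700k/t\quad\text{a.e.\ on }U_0.
\end{equation}

\emph{Step 5: Lipschitz continuity.} We have $\chi\le2q$ everywhere, and $\chi\le q/k\le3t/k$
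on $U_0$. Off $S$ the map $B$ is locally Lipschitz, and \eqref{gout} and \eqref{gin} give
$\|B'\|\le2+\chi\|g'\|\le c_1:=2102$ almost everywhere. Hence
$\|B(x)-B(y)\|\le c_1\|x-y\|$ if the segment $[x,y]$ misses $S$. If the segment contains a point
$z\in S$, then
\[
 \|B(x)-B(y)\|\le\chi(x)+\chi(y)\le2\|x-z\|+2\|y-z\|=2\|x-y\|.
\]

\emph{Step 6: pseudomonotonicity.} For $x\in U$ put $\omega_i(x)=\pi_i(x)/\phi_i(x)$. The
vector $\omega(x)$ has the form $(1,\dots,1,s,0,\dots,0)$ with $0<s\le1$, so any two such vectors
are comparable coordinatewise. The function
\[
 \Psi_x(z)=t(z)\Big(\sum_{i=0}^n\omega_i(x)\phi_i(z)-1\Big)
\]
is convex on $\{t>0\}$, with $\Psi_x(x)=0$ and $\nabla\Psi_x(x)=G(x)$. Hence
\begin{equation}\label{support}
 \ip{G(x)}{z-x}\le\Psi_x(z)\qquad\text{whenever }t(z)>0.
\end{equation}
As $\Psi_x\le0$ on $S_+$, we get $\ip{B(x)}{z-x}\le0$ for all $z\in S$. This also holds for
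$x\notin U$, because $t\ge0$ on $S$.

Suppose now that $\ip{B(y)}{x-y}>0$. We must show that $\ip{B(x)}{x-y}>0$. By what was just
proved, neither point lies in $S$. If $t(y)\le0$, then $t(x)<t(y)\le0$. In this case, and also
if $t(x)\le0<t(y)$, we have $\ip{g(x)}{x-y}=t(y)-t(x)>0$. In the remaining case $x,y\in U$, and
\eqref{support} gives $\Psi_y(x)>0=\Psi_x(x)$. By comparability, $\omega(y)\ge\omega(x)$ and
$\omega(y)\ne\omega(x)$. All $\phi_i$ are positive, so $\Psi_x(y)<\Psi_y(y)=0$. Now
\eqref{support} yields $\ip{G(x)}{y-x}<0$. This completes the proof of $(P_1)$. \qed
\end{example}

For small $k$ a simpler operator suffices. It is built from running maxima, that is, from the
discrete Skorokhod reflection. Inequality \eqref{sk} below is a discrete form of the classical
estimate for reflected paths \cite{Tan}.

\begin{example}[The case $3\le k<2\ell$]\label{ex3}
Here $\sigma=1$. Put $f_i=t-u_i$, $m_0=0$, $m_i=\max\{m_{i-1},f_i\}$, $\pi_i=m_i-m_{i-1}$ and
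$Q_\eta=\{q\le\eta\}$. Define
\[
 A(x)=\sum_{i=1}^n\pi_i(e_0-e_i)=(m_n,-\pi),\qquad B=A+I-P_{Q_\eta}.
\]
We have $\pi_i\ge0$, $f_i\le m_i$ and $\pi_if_i=\pi_im_i$. Marking the values at a second point
by a tilde, we find
\begin{equation}\label{sk}
\begin{split}
 \ip{A(x)-A(\tilde x)}{x-\tilde x}&=\sum_i(\pi_i-\tilde\pi_i)(f_i-\tilde f_i)
 \ge\sum_i(\pi_i-\tilde\pi_i)(m_i-\tilde m_i)\\
 &=\tfrac12(m_n-\tilde m_n)^2+\tfrac12\|\pi-\tilde\pi\|^2=\tfrac12\|A(x)-A(\tilde x)\|^2.
\end{split}
\end{equation}
So $B$ is monotone and $3$-Lipschitz, which gives $(P_1)$.

The operator $A$ vanishes on $Q$, and $x-P_{Q_\eta}(x)$ is a nonnegative multiple of
$x-P_Q(x)$. Hence $\ip{A(x)}{x-P_{Q_\eta}(x)}\ge0$ and
$\|B(x)\|\ge\max\{m_n,(q-\eta)_+\}$. It follows that
$S=\{t\le\min_iu_i\}\cap Q_\eta\supset Q$. This gives $(P_4)$, and also
$\dist(x,S)\le q\le\eta+\|B(x)\|$.

The point $y=x-m_ne_0$ lies in the convex cone $\{t\le\min_iu_i\}$. So does
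$P_{Q_\eta}(y)\in[y,P_Q(y)]$, which therefore belongs to $S$. Thus
$\dist(x,S)\le m_n+(q(x)+m_n-\eta)_+\le3\|B(x)\|$, and $(P_2)$ holds. Finally, if $u_i=0$ for
$i\ge l$, then $\pi_i=0$ for $i>l$, and $(P_3)$ follows. \qed
\end{example}

We turn these examples into a lower bound. By scaling we may take $L=R=1$. Let $H$ be
infinite-dimensional, let $C=H$, and fix $\rho\in H$. For a nonincreasing function
$\bar K:(0,1]\to[1,\infty)$, let $\mathcal P(\bar K)$ be the class of $1$-Lipschitz, sequentially
weakly continuous, pseudomonotone operators on $H$ such that $\dist(\rho,S)\le1$ and
\begin{equation}\label{class}
 \dist(x,S)\le\delta+\bar K(\delta)\|B(x)\|,\quad\forall x\in H,\ \delta\in(0,1].
\end{equation}
On this class $K(\delta)\le\bar K(\delta)$. By Theorem~\ref{main}(ii), Algorithm~\ref{alg} with
the standard start and $\lambda_0=1$ has error $O(\sqrt\delta)$ after $\bar K(\delta)^2/\delta$
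iterations, for all $\delta$ simultaneously.

A \emph{deterministic method with $N$ evaluations} queries $B$ at points $z_1,\dots,z_N\in H$
and returns a point $z_{N+1}$. Each $z_l$ may be an arbitrary function of the earlier answers,
and may depend on $\rho$, $\bar K$ and $N$.

\begin{theorem}\label{lower}
There are absolute constants $K_0,c>0$ with the following property. Let
$\bar K:(0,1]\to[K_0,\infty)$ be nonincreasing, let $\delta\in(0,1]$, and let
\[
 N\le\frac c\delta\max\left\{1,\ \frac{\bar K(\delta)^2}{\log^2(\bar K(\delta)/\delta)}\right\}.
\]
Then for every deterministic method with $N$ evaluations there is $B\in\mathcal P(\bar K)$ such
that
\[
 \|z_{N+1}-P_S(\rho)\|\ge\sqrt\delta/64.
\]
\end{theorem}

\begin{proof}
Put $K_0=3c_1$, $c=1/(256c_1^2)$, $k=\bar K(\delta)/c_1\ge3$ and $\eta=\delta/2$. Write
$\ell_n,\sigma_n$ for the numbers in \eqref{sigma}, and let $n\ge1$ be the largest integer with
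$n\sigma_n^2\eta\le1/2$. Since $\sigma_{n+1}\le2\sigma_n$, the number $\sigma=\sigma_n$ satisfies
\begin{equation}\label{choice}
 1/16\le n\sigma^2\eta\le1/2.
\end{equation}
From $\sigma\ge1/k$ we get $n\le k^2/\delta$, so
$\ell_n\le\log(2ek^2/\delta)\le2\log(\bar K(\delta)/\delta)$. The first inequality in
\eqref{choice} now gives
\[
 n\ge\frac1{8\delta}\max\Big\{1,\frac{k^2}{4\ell_n^2}\Big\}\ge2N.
\]

Let $B_0$ be the operator of Example~\ref{ex2} or~\ref{ex3} for these $n,k,\eta$, and let $S_0$ be
its zero set. By uniqueness of the projection and $(P_4)$, the point $p=P_{S_0}(e_0)$ has the form
$(t,s\mathbf 1)$, and
\[
 (1-t)^2\le\|e_0-p\|^2\le(1-\eta)^2+n\sigma^2\eta^2\le1-\eta.
\]
Hence $\dist(e_0,S_0)\le1$, $t\ge\eta/2$ and $s\ge\sigma\eta/8$.

After a translation, $\rho$ is a unit vector. Any orthonormal family $e_0=\rho,e_1,\dots,e_n$ in
$H$ identifies its span $V$ with $\R^{n+1}$ and defines $B=c_1^{-1}B_0\circ P_V$. This operator is
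$1$-Lipschitz, pseudomonotone and sequentially weakly continuous. Its zero set is
$S=S_0+V^\perp$, and $P_S(\rho)=p$. The first bound in $(P_2)$ gives \eqref{class} at every
$\delta'\le\delta$, and the second gives it at every $\delta'\ge\delta$. Thus
$B\in\mathcal P(\bar K)$.

We choose the family by the resisting oracle argument of Nemirovski and Yudin \cite{NY}. On
receiving $z_l$, with $l\le N$, pick a unit vector $e_l$ orthogonal to $e_0,\dots,e_{l-1}$ and to
$z_1,\dots,z_l$. Answer with
\[
 c_1^{-1}B_0\big(\ip{z_l}{e_0},\dots,\ip{z_l}{e_{l-1}},0,\dots,0\big),
\]
which by $(P_3)$ involves only $e_0,\dots,e_l$. At the end, complete the orthonormal family with
vectors $e_{N+1},\dots,e_n$ orthogonal to $z_1,\dots,z_{N+1}$. All answers are then the true values
of the resulting operator $B$. By \eqref{choice},
\[
 \|z_{N+1}-p\|^2\ge(n-N)s^2\ge\frac{n\sigma^2\eta^2}{128}\ge\frac{\delta}{4096}.\qedhere
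\]
\end{proof}

\begin{corollary}
Let $\gamma\in(0,1]$, $\kappa\ge2^{1/\gamma}K_0$ and $0<\varepsilon\le1/128$. Consider the
$L$-Lipschitz pseudomonotone problems with $\dist(\rho,S)\le R$ that satisfy \eqref{heb}. The least
number $N$ of evaluations with which a deterministic method can guarantee error $\varepsilon R$
satisfies
\[
 c_\gamma\,\frac{\kappa^2\varepsilon^{2-4/\gamma}}{\log^2(\kappa/\varepsilon)}
 \le N\le C_\gamma\,\kappa^2\varepsilon^{2-4/\gamma},
\]
where $c_\gamma,C_\gamma>0$ depend only on $\gamma$.
\end{corollary}

\begin{proof}
Scale to $L=R=1$. The upper bound is Corollary~\ref{holder}, with the standard start and fixed
parameters. For the lower bound take $\bar K(\delta)=2^{-1/\gamma}\kappa\,\delta^{1-1/\gamma}$. If
$B\in\mathcal P(\bar K)$, $\|x-\rho\|\le1$ and $x\notin S$, then \eqref{class} with
$\delta=\dist(x,S)/2\le1$ gives \eqref{heb}. Now apply Theorem~\ref{lower} with
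$\delta=(128\varepsilon)^2$.
\end{proof}

\begin{remark}
The square of $\bar K$ in Theorem~\ref{lower} cannot be obtained from monotone examples, as
classical Tikhonov regularization shows. Let $B\in\mathcal P(\bar K)$ be monotone, and let $z$ be
the zero of $B+\beta(I-\rho)$ with $\beta=\delta/\bar K(\delta)$. Then $\ip{z-\rho}{p-z}\ge0$, so
$\|B(z)\|\le\beta$ and $\|z-p\|^2\le D^2-\|z-\rho\|^2\le4\delta$. This strongly monotone problem
is solved to accuracy $\sqrt\delta$ with $O(1/\beta)$ evaluations, up to a logarithm \cite{NS}.
Selecting the nearest solution is thus strictly harder for pseudomonotone operators.
\end{remark}

\section{Conclusion}\label{sec5}

The conjugate term in the method of \cite{ACK} need not be summable, or even vanish. Strong
convergence persists under either condition in $(A_5)$, and Example~\ref{ex1} shows that the
thresholds $1-\mu$ and $1$ cannot be reached. The same analysis gives a last-iterate rate that
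adapts to the unknown conditioning of the problem. By Theorem~\ref{lower}, no deterministic choice
of directions, inertia or memory can reduce the worst-case number of evaluations by more than a
squared logarithm. We have not determined whether this logarithm can be removed, and the lower bound
is proved for deterministic methods only.

\small
\begin{thebibliography}{99}

\bibitem{ACK} I.~Arzuka, P.~Chaipunya, and P.~Kumam. A self-adaptive subgradient extragradient
method with conjugate gradient-type direction for pseudomonotone variational inequalities.
arXiv:2505.03614, 2025.

\bibitem{BGBS} P.~Barros, V.~Guigues, R.~Behling, and L.-R. Santos. New operator designs for
Halpern iterations with explicit rates under H\"older error bounds. arXiv:2601.14451, 2026.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

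\bibitem{CGR} Y.~Censor, A.~Gibali, and S.~Reich. The subgradient extragradient method for solving
variational inequalities in Hilbert space. \emph{J. Optim. Theory Appl.}, 148:318--335, 2011.

\bibitem{CY} R.~W. Cottle and J.-C. Yao. Pseudo-monotone complementarity problems in Hilbert space.
\emph{J. Optim. Theory Appl.}, 75:281--295, 1992.

\bibitem{HIMM} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Explore aggressively,
update conservatively: stochastic extragradient methods with variable stepsize scaling. In
\emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{IY} H.~Iiduka and I.~Yamada. A use of conjugate gradient direction for the convex
optimization problem over the fixed point set of a nonexpansive mapping. \emph{SIAM J. Optim.},
19:1881--1893, 2009.

\bibitem{Kar} S.~Karamardian. Complementarity problems over cones with monotone and pseudomonotone
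maps. \emph{J. Optim. Theory Appl.}, 18:445--454, 1976.

\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other
problems. \emph{Matecon}, 12:747--756, 1976.

\bibitem{KS} R.~Kraikaew and S.~Saejung. Strong convergence of the Halpern subgradient
extragradient method for solving variational inequalities in Hilbert spaces.
\emph{J. Optim. Theory Appl.}, 163:399--412, 2014.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem{NS} Yu.~Nesterov and L.~Scrimali. Solving strongly monotone variational and
quasi-variational inequalities. \emph{Discrete Contin. Dyn. Syst.}, 31:1383--1396, 2011.

\bibitem{Pang} C.~H.~J. Pang. First order constrained optimization algorithms with feasibility
updates. arXiv:1506.08247, 2015.

\bibitem{SY} S.~Samadi and F.~Yousefian. Improved guarantees for optimal Nash equilibrium seeking
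and bilevel variational inequalities. arXiv:2307.12511, 2023.

\bibitem{Tan} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in
convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

\bibitem{Vuong} P.~T. Vuong. On the weak convergence of the extragradient method for solving
pseudo-monotone variational inequalities. \emph{J. Optim. Theory Appl.}, 176:399--409, 2018.

\bibitem{Xu} H.-K. Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.},
66:240--256, 2002.

\bibitem{YLL} J.~Yang, H.~Liu, and Z.~Liu. Modified subgradient extragradient algorithms for solving
monotone variational inequalities. \emph{Optimization}, 67:2247--2258, 2018.

\end{thebibliography}
\end{document}
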